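\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Lip}{\mathfrak{L}}
\newcommand{\Lh}{\hat{\mathcal{L}}}

\begin{document}

\title{The Optimal Communication Overhead of Statistical Learning With and Without Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client trains a model $W\in\mathbb{R}^d$ under a Lipschitz loss and describes it to a server with which it shares a prior. The decoded model should fit the data, generalize well, and be cheap to describe. Sefidgaran, Zaidi and Krasnowski studied these requirements jointly. Using unlimited common randomness, they obtained the cost $C+\log(C+1)+4$, where $C$ is the average Kullback-Leibler divergence of a quantization rule from the prior. The logarithmic term is unavoidable if the rule is simulated exactly. In this paper, we show that it disappears once the distortion of the rule may grow by a factor $1+\eta$: the cost $C+\log(1+1/\eta)+4$ then suffices. For the Euclidean norm, we further show that common randomness is unnecessary. With $b\geq 0$ shared random bits, the optimal worst-case cost is $C+\log(\eta^{-1}+2^{-b}\eta^{-3})$, up to an absolute additive constant. The overhead is independent of $C$, the dimension and the sample size, and the same quantity controls the generalization error. We also give a one-shot guarantee for a fully deterministic scheme.
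\end{abstract}

\section{Introduction}
In federated learning \cite{mcmahan} and related architectures, trained models travel over links of limited capacity. One economical way to send a model is to draw a codebook from a prior $Q$ known at both ends and to transmit only an index \cite{harsha,havasi,theis}. Sefidgaran, Zaidi and Krasnowski \cite{szk} observed that one quantity then governs both the length of the index and the generalization error of the decoded model. This quantity is $D_{KL}(P_{\hat W|W}\|Q)$, where $P_{\hat W|W}$ is a quantization rule chosen by the client. Writing $C$ for its mean, their main theorem couples bounds on the empirical risk and the generalization error with the communication cost $C+\log(C+1)+4$. Two lines of work bear on whether this can be improved.

\textit{Channel simulation:} The Poisson functional representation of Li and El Gamal \cite{lieg} reproduces the rule exactly at cost $C+\log(C+1)+O(1)$, and the logarithm is necessary \cite{bg,lieg}. Li \cite{li26} recently showed that the worst-case conditional entropy at mutual information $C$ is $C+\log C+1-\gamma+o(1)$ nats, where $\gamma$ is Euler's constant. Flamich, Hill, Alajaji and Linder \cite{fhal} characterized the cost of channel simulation and of lossy coding within a constant, for a known source, through the functional information. That quantity can itself exceed $C$ by about $\log C$. All these simulation schemes use unlimited common randomness.

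\textit{Derandomized codebooks:} When the law of $W$ is known, common randomness can be removed from a lossy code by mixing two fixed codebooks \cite{lieg}. In learning this law is unknown, so one codebook has to serve every $W$. A union bound over a net of models, in the manner of Newman \cite{newman}, gives an overhead that grows with the dimension. The closest dimension-free result known to us is due to Alon, Hanneke, Moran and Waknine \cite{ahmw}. They round fractional covers in Hamming space, enlarging the radius by a factor $1+\eta$ and the number of centers by a logarithmic factor. Their result concerns maximal rather than average distortion. In terms of rate, the logarithmic factor is again a term of order $\log C$.

The empirical risk guarantee of \cite{szk} does not require exact simulation, and already contains a tolerance. We ask what the communication cost is when this tolerance is used in the best way.

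\textbf{Contributions.} We allow the distortion of the rule to grow by a fraction $\eta$. Theorem~\ref{th:1} replaces $\log(C+1)$ by $\log(1+1/\eta)$, for every norm, and tightens the generalization bound of \cite{szk}. Theorem~\ref{th:2} gives the three guarantees with only $b\ge0$ shared bits, for the $\ell_p$ norms with $1\le p\le 2$. Its overhead is, up to a constant,
\begin{equation}
\omega(\eta,b)\coloneqq\log\big(\eta^{-1}+2^{-b}\eta^{-3}\big).
\end{equation}
Theorem~\ref{th:3} shows that in Euclidean space this is optimal, within an absolute constant, for all $\eta$ and $b$. Theorem~\ref{th:4} gives a one-shot version with no randomness at either end.

\section{Problem setup}
We work in the point-to-point setting of \cite{szk}. Logarithms are natural and lengths are in nats unless stated otherwise. We write $[n]=\{1,\dots,n\}$, and $B(w,j)$ for the closed ball of radius $j$ about $w$. All sets and maps given below are measurable.

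\textbf{Data and learning algorithm.} The client holds $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, with $\mu$ unknown. A possibly stochastic algorithm returns $W=\mathcal A(S)\in\mathcal W\subseteq\mathbb R^d$, with conditional law $P_{W|S}$.

\textbf{Loss function and risks.} The loss $\ell(z,w)\in[0,1]$ is $\Lip$-Lipschitz in $w$ for a norm $\|\cdot\|$. We set $\mathcal L(w)=\E_{Z\sim\mu}[\ell(Z,w)]$, $\Lh(S,w)=\frac1n\sum_i\ell(Z_i,w)$ and $\gen(S,w)=\mathcal L(w)-\Lh(S,w)$.

\textbf{Prior and quantization rule.} The prior $Q$ is a probability measure on $\hat{\mathcal W}\subseteq\mathcal W$. For a rule $P_{\hat W|W}$, let
\[
D_w\coloneqq D_{KL}(P_{\hat W|W=w}\|Q),\qquad r_w\coloneqq\E\big[\|w-\hat W\|\,\big|\,W=w\big],\qquad C\coloneqq\E[D_W].
\]
We assume that $D_w$ and $r_w$ are finite. The two ends agree on a nominal distortion $r>0$ and a tolerance $\eta\in(0,1]$. For an additive-noise rule $r_w$ is constant, and one takes $r=r_w$.

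\textbf{Source codebook generation.} The common randomness $\U$ is independent of $(S,W)$. It is either unlimited ($b=\infty$) or uniform on $\{0,1\}^b$. Each value of $\U$ determines a countable list of codewords $c_k\in\hat{\mathcal W}$ and a binary prefix code for the index $k$. The length of the $k$-th message is $l_k$, so $\sum_ke^{-l_k}\le1$. None of these objects may depend on $\mu$.

\textbf{Joint learning and source coding.} From $(S,W,\U)$ and private randomness, the encoder selects an index $K$. It has no access to $P_{W|S}$. As in \cite{szk}, it may add a further precision $W_\epsilon$, whose cost is accounted for separately. The server outputs $\mathcal D(K,W_\epsilon)=c_K+W_\epsilon\in\mathcal W$. The gain due to the precision is
\[
\Delta_\U(W,K)\coloneqq\|W-c_K\|-\|W-\mathcal D(K,W_\epsilon)\|.
\]
The symbol $\E_{\U,K}$ denotes the average over the common and private randomness for fixed $(S,W)$.

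\section{In-expectation performance}
We begin with unlimited common randomness. The encoder does not simulate $P_{\hat W|W}$. It simulates a Gibbs distribution of nearly the same quality, whose log-density is Lipschitz. The server can then predict the size of the index from the mass of $Q$ near each codeword, and this saves the term $\log(C+1)$.

\begin{theorem}\label{th:1}
Let the norm be arbitrary and $b=\infty$. There is a codebook, depending only on $(Q,r,\eta)$, with the following property. For every quantization rule there is an encoder, agnostic to $P_{W|S}$, for which parts i--iii hold simultaneously with
\[
R_W\coloneqq D_W+r_W/r+\log(1+1/\eta)+3 .
\]

\textbf{i. [Empirical risk]} For every $(S,W)$ we have $\E_{\U,K}\|W-c_K\|\le r_W+\eta r$, and
\begin{equation}\label{eq:emp}
\E_{\U,K}\big[\Lh(S,\mathcal D(K,W_\epsilon))\big]\le\Lh(S,W)+\Lip\big(r_W+\eta r-\E_{\U,K}[\Delta_\U(W,K)]\big).
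\end{equation}

\textbf{ii. [Generalization error]} For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, for all $W$,
\begin{equation}\label{eq:gen}
\E_{\U,K}\big[\gen(S,\mathcal D(K,W_\epsilon))\big]\le\sqrt{\frac{R_W+\log(e/\delta)}{2n}}+2\Lip\,\E_{\U,K}\|W_\epsilon\|.
\end{equation}

\textbf{iii. [Communication rate]} For every $(S,W)$ we have $\E_{\U,K}[l_K]\le R_W$.

In particular, if $\E[r_W]\le r$, the expected cost is at most $C+\log(1+1/\eta)+4$. Moreover, a second encoder for the same codebook satisfies parts ii and iii and, in place of part i,
\begin{equation}\label{eq:emp2}
\E_{\U,K}\big[\Lh(S,c_K)\big]\le\E_{\hat W\sim P_{\hat W|W}}\big[\Lh(S,\hat W)\big]+\eta\Lip r .
\end{equation}
\end{theorem}

The proof is in Section~\ref{pr:1}. We compare the statement with \cite[Theorem~1]{szk}, taking $r_W=r$ and $W_\epsilon=0$. That theorem has a parameter $t>0$ and a quantity $b_W\ge e^{-t/4}$. Its part i is stated with probability $1-2\sqrt{b_W}$, whereas \eqref{eq:emp} averages over $\U$.

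First, the term $\Lip r_W$ in \eqref{eq:emp} is absent from the printed bound of \cite{szk}, but it is needed there too. Take $\mathcal W=[0,1]$, $\ell(z,w)=1-w$, $W=1$, and let $Q$ and $P_{\hat W|W}$ be the point mass at $0$. The decoded model has empirical risk $1$, while the printed bound tends to $0$ as $t\to\infty$. We compare with the bound in which this term is restored.

Second, the remaining error term in \cite{szk} is at least $2\Lip re^{-t/8}$, so the tolerance $\eta$ requires $t\ge8\log(2/\eta)$. Their generalization bound then adds at least $8\log(2/\eta)+\frac12\log(2n)$ to $D_W+\log(1/\delta)$. The bound \eqref{eq:gen} adds $\log(1+1/\eta)+5$, which is always smaller and does not grow with $n$.

Third, the overhead in part iii does not grow with $C$. Once $C$ exceeds a constant multiple of $1/\eta$, it is below the optimal worst-case overhead of exact simulation \cite{li26}. By \eqref{eq:emp2}, the price relative to exact simulation is at most $\eta\Lip r$ in empirical risk. For smaller $C$, exact simulation remains preferable.

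We now limit the common randomness.

\begin{theorem}\label{th:2}
Let $\|\cdot\|$ be the $\ell_p$ norm with $1\le p\le2$, and let $b\ge0$ be an integer. There is a codebook using $b$ shared bits, depending only on $(Q,r,\eta,b)$, with the following property. For every quantization rule there is an encoder, depending on $(S,W)$ only through $W$, for which parts i--iii of Theorem~\ref{th:1} hold with
\[
R_W\coloneqq D_W+r_W/r+\omega(\eta,b)+36 .
\]
In particular, if $\E[r_W]\le r$, the expected cost is at most $C+\omega(\eta,b)+37$.
\end{theorem}

The proof is in Section~\ref{pr:2}; the constant has not been optimized. For $b=0$, one fixed codebook serves all data distributions, algorithms and rules, with overhead $3\log(1/\eta)+O(1)$. Only the encoder is then random, and part i has no failure probability. The next result shows that both overheads are optimal.

\begin{theorem}\label{th:3}
Consider schemes in which each value of $\U$ determines a prefix code and a deterministic decoder with values in $\mathcal W$, independently of $\mu$. The encoder is arbitrary and may know $\mu$. All transmitted bits are counted. Call a scheme $\eta$-accurate if, for every $\mu$, the expected empirical risk of its output is at most $\E[\Lh(S,W)]+(1+\eta)\Lip r$.

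\textbf{i. [Euclidean norm]} For all $\eta\in(0,1]$, $C_0\ge0$ and $n\ge1$, there are a learning problem on a finite Euclidean set $\mathcal W$, a prior, and a rule with $r_W=r$, such that the following holds. For every $b\in\{0,1,\dots,\infty\}$ and every $\eta$-accurate scheme with $b$ shared bits, there is a $\mu$ for which $C\ge C_0$ and the expected cost is at least
\[
C+\omega(\eta,b)-14 .
\]

\textbf{ii. [Maximum norm]} For every finite $b$ and every $R$, there is such a problem in the $\ell_\infty$ norm, with $C=\log2$ for all $\mu$, on which every $\frac12$-accurate scheme with $b$ shared bits has expected cost at least $R$ for some $\mu$.
\end{theorem}

The proof is in Section~\ref{pr:3}. Thus, up to constants, each of the first $2\log_2(1/\eta)$ shared bits saves one transmitted bit in the worst case, and further shared bits save nothing. Part ii shows that Theorem~\ref{th:2} needs some assumption on the norm. Part i uses a non-convex $\mathcal W$ and, as in \cite{szk}, a deterministic decoder. We do not claim that $\omega(\eta,b)$ remains optimal for convex $\mathcal W$ or for randomized decoders.

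\section{One-shot performance}
If the model is sent only once, one wants a guarantee for the message actually sent. The codebook of Theorem~\ref{th:2} provides one. Unlike \cite[Theorem~2]{szk}, it involves no probability of a covering failure.

\begin{theorem}\label{th:4}
Take the codebook of Theorem~\ref{th:2} with $b=0$, and $W_\epsilon=0$. The following hold for all quantization rules at once, with $R_W$ as in that theorem.

\textbf{i. [Rate and distortion]} For $\lambda\ge0$, let $K$ minimize $l_k+\lambda\|W-c_k\|$. Then, for every $W$,
\[
l_K+\lambda\|W-c_K\|\le R_W+\lambda(r_W+\eta r).
\]

\textbf{ii. [Population risk]} Let $K$ minimize $\Lip\|W-c_k\|+\sqrt{(l_k+\log(1/\delta))/(2n)}$. Then, with probability at least $1-\delta$ over $S$, for every $W$,
\[
\mathcal L(c_K)\le\Lh(S,W)+\Lip(r_W+\eta r)+\sqrt{\frac{R_W+\log(1/\delta)}{2n}} .
\]
\end{theorem}

The proof is in Section~\ref{pr:4}. Neither encoder uses the rule, so the bounds may be optimized over it afterwards.

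\section{Proof of Theorem~\ref{th:1}}\label{pr:1}
In this section and the next, we rescale the norm so that $r=1$. Both proofs use two standard facts.

First, suppose the codewords carry weights $\pi_k>0$ with finite sum $\Sigma$. By Kraft's inequality, there is a prefix code with
\begin{equation}\label{eq:kraft}
l_k\le\log(\Sigma/\pi_k)+\log2 .
\end{equation}

Second, for $h\ge0$, the Gibbs variational principle states that $D_{KL}(P\|Q)+\E_P[h]$ has minimum $-\log\int e^{-h}\,dQ$, attained at $dP\propto e^{-h}dQ$. Define
\[
N_\Lambda(x)\coloneqq\int e^{-\Lambda\|x-y\|}\,Q(dy).
\]
Then $\log N_\Lambda$ is $\Lambda$-Lipschitz and, for every $P$,
\begin{equation}\label{eq:gibbs}
-\log N_\Lambda(x)\le D_{KL}(P\|Q)+\Lambda\,\E_{X\sim P}\|x-X\|.
\end{equation}

\begin{IEEEproof}
\textbf{Codebook.} Let $\U=\{(c_k,T_k)\}$ be a Poisson process on $\hat{\mathcal W}\times(0,\infty)$ with intensity $Q\otimes\mathrm{Leb}$. For $j\ge1$, put $\Lambda_j=1+j/\eta$ and $\beta_j=1/(2\Lambda_j)\le1/4$. Give the index $k$ the weight $\pi(c_k,T_k)$, where
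\[
\pi(x,t)\coloneqq\frac1t\sum_{j\ge1}e^{1-j}\big(tN_{\Lambda_j}(x)\big)^{\beta_j}e^{-tN_{\Lambda_j}(x)} .
\]
Weighting a Poisson point by its position and arrival time is the device of \cite{fhal}, where the weights are built from the source law. Ours use only $Q$ and the norm. By Campbell's formula and $\Gamma(\beta_j)\le1/\beta_j$,
\begin{equation}\label{eq:sigma1}
\E[\Sigma]=\sum_je^{1-j}\Gamma(\beta_j)\le2(1+1/\eta)\sum_jje^{1-j}\le5.01\,(1+1/\eta).
\end{equation}

\textbf{Encoder.} Fix $S$ and $W=w$, and write $P=P_{\hat W|W=w}$. Let $f\ge0$ be $1$-Lipschitz on $\mathcal W$. The first encoder uses $f=\|w-\cdot\|$, and the second uses $f=\Lh(S,\cdot)/\Lip$. For $\lambda\ge0$, define
\[
dP_\lambda\propto e^{-\lambda f(x)-\|w-x\|}\,dQ,\qquad J(P')\coloneqq D_{KL}(P'\|Q)+\E_{P'}\|w-X\|\ge0 .
\]
The Gibbs principle gives
\begin{equation}\label{eq:G}
J(P_\lambda)+\lambda\E_{P_\lambda}[f]\le J(P)+\lambda\E_P[f].
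\end{equation}
Hence $\E_{P_\lambda}[f]\le\E_P[f]+J(P)/\lambda$ for $\lambda>0$. The map $\lambda\mapsto\E_{P_\lambda}[f]$ is continuous, since $f(x)e^{-\|w-x\|}$ is bounded. So there is a smallest $\lambda\ge0$ with
\begin{equation}\label{eq:target}
\E_{P_\lambda}[f]\le\E_P[f]+\eta .
\end{equation}
Either $\lambda=0$ or \eqref{eq:target} is an equality. In both cases \eqref{eq:G} yields
\begin{equation}\label{eq:gain}
J(P_\lambda)+\lambda\eta\le D_w+r_w .
\end{equation}
A related exchange between divergence and Lipschitz test functions appears in \cite{dm}.

Let $\rho=dP_\lambda/dQ$ and $K=\argmin_kT_k/\rho(c_k)$. By the Poisson functional representation \cite{lieg}, $c_K\sim P_\lambda$, and $\tau\coloneqq T_K/\rho(c_K)$ is a standard exponential variable.

\textbf{Part i.} Since $c_K\sim P_\lambda$, inequality \eqref{eq:target} is the distortion bound for the first encoder and \eqref{eq:emp2} for the second. Lipschitz continuity and the definition of $\Delta_\U$ turn the distortion bound into \eqref{eq:emp}.

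\textbf{Part ii.} We derive this part from part iii, by an Occam argument \cite{langford} that applies to any codebook. Let
\[
\Upsilon\coloneqq\sup_k\big\{2n\,(\gen(S,c_k))_+^2-l_k\big\}.
\]
As $\U$ is independent of $S$, Hoeffding's inequality and Kraft's inequality give
\begin{equation}\label{eq:occam}
\Pb(\Upsilon>y)\le\E\sum_ke^{-l_k-y}\le e^{-y},\qquad y\ge0 .
\end{equation}
Thus $\E[(\Upsilon-\log(1/\delta))_+]\le\delta$. By Markov's inequality, $\E_\U[(\Upsilon-\log(1/\delta))_+]\le1$ with probability at least $1-\delta$ over $S$. For such $S$ and every $W$,
\[
2n\,\E_{\U,K}\big[(\gen(S,c_K))_+^2\big]\le\E_{\U,K}[l_K]+\log(1/\delta)+1\le R_W+\log(e/\delta).
\]
Jensen's inequality and the $2\Lip$-Lipschitz continuity of $\gen(S,\cdot)$ give \eqref{eq:gen}.

\textbf{Part iii.} Let $j=\lfloor\lambda\eta\rfloor+1$, $\Lambda=\Lambda_j$ and $\beta=\beta_j$. Since $\lambda+1\le\Lambda$, the function $\log\rho$ is $\Lambda$-Lipschitz. Therefore $1=\int\rho\,dQ\ge\rho(x)N_\Lambda(x)$ for every $x\in\hat{\mathcal W}$, that is,
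\[
V(x)\coloneqq-\log\big(\rho(x)N_\Lambda(x)\big)\ge0 .
\]
Apply \eqref{eq:gibbs} with $P_\lambda$ and average over $x\sim P_\lambda$. With $X,X'$ independent of law $P_\lambda$, this gives
\[
\beta\,\E[V(X)]\le\beta\Lambda\,\E\|X-X'\|\le\E\|w-X\| .
\]
Now $T_K=\tau\rho(c_K)$ and $T_KN_\Lambda(c_K)=\tau e^{-V(c_K)}\le\tau$. Keeping only the $j$-th term of $\pi$, we get
\[
-\log\pi(c_K,T_K)\le\log\rho(c_K)+\beta V(c_K)+(j-1)+(1-\beta)\log\tau+\tau .
\]
We have $\E[\log\tau]=-\gamma$ and $j-1\le\lambda\eta$. So the right side has mean at most $J(P_\lambda)+\lambda\eta+1-3\gamma/4$. Combining this with \eqref{eq:kraft}, \eqref{eq:sigma1}, \eqref{eq:gain} and $\E[\log\Sigma]\le\log\E[\Sigma]$ gives
\[
\E_{\U,K}[l_K]\le D_w+r_w+\log(1+1/\eta)+\log10.02+1-3\gamma/4 .
\]
The last three terms sum to less than $3$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:2}}\label{pr:2}
We use Schoenberg's theorem \cite{schoenberg}: for the $\ell_p$ norm with $1\le p\le2$, there is a map $\Phi$ from $\mathbb R^d$ into a separable Hilbert space such that
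\begin{equation}\label{eq:sch}
|\Phi(x)-\Phi(y)|^2=\|x-y\| .
\end{equation}
Here $|\cdot|$ is the Hilbert norm. The property survives rescaling, and it is all we use about the norm.

We also need a version of the Poisson functional representation that is uniform over an exponential family. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem}
Let $\nu$ be a probability measure on a Borel subset of $\mathbb R^d$, and let $v$ be a measurable map from this set into the unit ball of a separable Hilbert space $\mathbb H$. Put $\rho_\theta=e^{\langle\theta,v\rangle}/\int e^{\langle\theta,v\rangle}d\nu$. Let $\Pi$ be a Poisson process with intensity $\nu\otimes\mathrm{Leb}$, and let $u\ge1$. On an event of probability at least $1-e^{-u}$, every $\theta\in\mathbb H$ admits a point $(X,T)\in\Pi$ with
\[
T\le\mathsf c\,(|\theta|^2+u)\,\rho_\theta(X),\qquad\mathsf c\coloneqq100e^3 .
\]
\end{lemma}

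\begin{IEEEproof}[Proof of Theorem~\ref{th:2}]
Let $\kappa=1.1/\eta$, and let $M$ be the largest power of two not exceeding $\min\{2^b,\kappa^2\}$. The shared bits provide a uniform index $m\in[M]$. Either $M=2^b$ or $M>\kappa^2/2$, so
\begin{equation}\label{eq:M}
\kappa^3/M\le2.2\,e^{\omega(\eta,b)} .
\end{equation}
For $w\in\mathcal W$ and $\lambda\ge0$, put $Y(w,\lambda)\coloneqq e^{-\lambda/\kappa}N_{\lambda+1}(w)$. We will construct $M$ weighted codebooks with two properties. Their total weights satisfy
\begin{equation}\label{eq:tot}
\frac1M\sum_m\Sigma_m\le e^{33}\kappa^3/M .
\end{equation}
Also, for every $(w,\lambda)$, one can pick in each codebook $m$ a codeword $X_m$, of weight $\pi^{(m)}$, so that
\begin{equation}\label{eq:cover}
\frac1M\sum_m\Big(\log\frac1{\pi^{(m)}}+\lambda\|w-X_m\|\Big)\le-\log Y(w,\lambda)+1 .
\end{equation}

\textit{Step 1: Levels.} For $j\ge1$, set
\[
\alpha_j=2^je^{1-j}\le2,\qquad s_j=2j^2\kappa\ge2,\qquad N^{(j)}=N_{2j\kappa},\qquad H_j(w,\lambda)=\int_{B(w,j)}e^{-\lambda\|w-x\|}\,Q(dx).
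\]
Note that $\log N^{(j)}$ is $(s_j/j)$-Lipschitz. Say that $(w,\lambda)$ \emph{has level $j$} if $\lambda\le j\kappa$ and $Y(w,\lambda)\le\alpha_jH_j(w,\lambda)$.

Every pair has a level. Indeed, split the integral defining $Y$ according to the value of $j=\lfloor\max\{\lambda/\kappa,\|w-x\|\}\rfloor+1$. This gives $0<Y\le\sum_{j>\lambda/\kappa}e^{1-j}H_j$, so $e^{1-j}H_j\ge2^{-j}Y$ for some $j>\lambda/\kappa$.

In Steps 1--3 we write $s=s_j$. A pair of level $j$ has $\lambda+1\le2j\kappa$ and $\lambda/\kappa\le s$. Hence
\begin{equation}\label{eq:level}
e^{-s}N^{(j)}(w)\le Y(w,\lambda)\le2Q(B(w,j))\le e^{2s}N^{(j)}(w).
\end{equation}
Let $\mathcal W_j$ be the set of $w$ that occur in a pair of level $j$. Let $O_j\subseteq\mathcal W_j$ be a maximal set with pairwise distances greater than $2j$. It is countable, and every $w\in\mathcal W_j$ is within $2j$ of some $o\in O_j$. The balls $B(o,j)$ are disjoint, so \eqref{eq:level} gives
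\begin{equation}\label{eq:pack}
\sum_{o\in O_j}N^{(j)}(o)\le2e^s\le e^{2s}.
\end{equation}

\textit{Step 2: Uniform covering near one center.} Let $\Pi_1,\dots,\Pi_M$ be independent Poisson processes with intensity $Q\otimes\mathrm{Leb}$. Fix $j$ and $o\in O_j$, and let $B=B(o,3j)$. By \eqref{eq:level}, $Q(B)>0$; put $\nu=Q(\cdot\,|B)$. Translate $\Phi$ so that $\Phi(o)=0$. For $x\in B$, and for a pair $(w,\lambda)$ of level $j$ with $\|w-o\|\le2j$, define
\[
v(x)=\Big(\frac{\Phi(x)}{\sqrt{6j}},\ \frac{\|x-o\|}{3\sqrt2\,j}\Big),\qquad\theta=\lambda\big(2\sqrt{6j}\,\Phi(w),\ -3\sqrt2\,j\big).
\]
By \eqref{eq:sch},
\[
|v(x)|\le1,\qquad\langle\theta,v(x)\rangle=\lambda\|w-o\|-\lambda\|w-x\|,\qquad|\theta|^2\le66\lambda^2j^2\le16.5\,s^2 .
\]
Since $B(w,j)\subseteq B$, the definition of level gives
\begin{equation}\label{eq:rho}
\rho_\theta(x)\le Q(B)\,\alpha_j\,e^{-\lambda\|w-x\|}/Y(w,\lambda).
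\end{equation}

For a nonempty $I\subseteq[M]$, superpose the $\Pi_m$ with $m\in I$, keep the points lying in $B$, and multiply their times by $|I|Q(B)$. The result is a Poisson process with intensity $\nu\otimes\mathrm{Leb}$. Apply Lemma~\ref{lem} to it with $u=M+10s$. Call $(j,o)$ \emph{good} if the event of the lemma occurs for all $I$, and \emph{bad} otherwise. Then
\begin{equation}\label{eq:bad}
\Pb\big((j,o)\text{ is bad}\big)\le2^Me^{-M-10s}\le e^{-10s}.
\end{equation}

Suppose that $(j,o)$ is good. Since $M\le\kappa^2\le s^2/4$ and $s\ge2$, we have $|\theta|^2+u\le22s^2$. Put $a_j=22\,\mathsf c\,s^2\alpha_j/M$. By \eqref{eq:rho}, each nonempty $I$ contains an $m$ for which some $(X,T)\in\Pi_m$ with $X\in B$ satisfies
\[
\frac{|I|}{M}\,Y(w,\lambda)\,e^{\lambda\|w-X\|}\le\frac{a_j}{T} .
\]
Start from $I=[M]$ and repeatedly delete the index so found. This produces a permutation $\sigma$ of $[M]$ and points $(X_m,T_m)\in\Pi_m$, with $X_m\in B$, such that
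\begin{equation}\label{eq:xi}
\xi_m\coloneqq\frac{\sigma(m)}M\,Y(w,\lambda)\,e^{\lambda\|w-X_m\|}\le\frac{a_j}{T_m}.
\end{equation}
As $\|w-X_m\|\le5j$, we have $\lambda\|w-X_m\|\le3s$ and $|\log N^{(j)}(w)-\log N^{(j)}(X_m)|\le5s$. Also $1/M\ge e^{-s}$. With \eqref{eq:level}, these bounds give
\begin{equation}\label{eq:window}
e^{-7s}N^{(j)}(X_m)\le\xi_m\le e^{10s}N^{(j)}(X_m).
\end{equation}

\textit{Step 3: The codebooks.} For every $j$, codebook $m$ receives two kinds of entries. Entries of weight zero are discarded.
\begin{itemize}
\item Each $(x,t)\in\Pi_m$ contributes the codeword $x$, with weight
\[
\pi_j(x,t)=\min\big\{a_j/t,\ e^{10s}N^{(j)}(x)\big\}\ \mathbf 1\big\{a_j/t\ge e^{-7s}N^{(j)}(x)\big\}.
\]
\item Each bad $(j,o)$ contributes a fixed point $x_{j,o}\in\hat{\mathcal W}\cap B(o,j)$, with weight $e^{6s}N^{(j)}(o)$. Such a point exists by \eqref{eq:level}.
\end{itemize}

To verify \eqref{eq:cover}, let $(w,\lambda)$ have level $j$, and take $o\in O_j$ within $2j$ of $w$. If $(j,o)$ is good, then \eqref{eq:xi} and \eqref{eq:window} give $\pi_j(X_m,T_m)\ge\xi_m$. This implies \eqref{eq:cover}, because $\frac1M\sum_m\log(M/\sigma(m))=\frac1M\log(M^M/M!)\le1$. If $(j,o)$ is bad, take $X_m=x_{j,o}$ for all $m$. Then \eqref{eq:cover} follows from
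\[
Y(w,\lambda)\,e^{\lambda\|w-x_{j,o}\|}\le e^{2s}N^{(j)}(w)\,e^{3s/2}\le e^{6s}N^{(j)}(o).
\]

To verify \eqref{eq:tot}, note that $\int_0^\infty\pi_j(x,t)\,dt=a_j(1+17s_j)\le18a_js_j$. By Campbell's formula, \eqref{eq:pack} and \eqref{eq:bad},
\[
\E[\Sigma_m]\le\sum_j\big(18a_js_j+e^{-2s_j}\big)\le3168\,\mathsf c\,\frac{\kappa^3}M\sum_jj^6\alpha_j+1 .
\]
Using $j^6\le j(j+1)\cdots(j+5)$, we get $\sum_jj^6\alpha_j\le2\cdot6!\,(1-2/e)^{-7}<1.7\cdot10^7$. Since $\kappa^3/M\ge1$, it follows that $\E[\Sigma_m]\le e^{33}\kappa^3/M$. We fix a realization that satisfies \eqref{eq:tot}, and choose the lengths by \eqref{eq:kraft}.

\textbf{Parts i and iii.} Fix $w$ and a rule. A choice of one codeword from each codebook has an average length $\bar l$ and an average distance $\bar d$ to $w$. Let $\mathcal P$ be the countable set of the resulting pairs $(\bar l,\bar d)$. Put
\[
l^*=D_w+r_w+\omega(\eta,b)+35.5,\qquad d^*=r_w+1/\kappa .
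\]
By \eqref{eq:gibbs}, $-\log Y(w,\lambda)\le D_w+r_w+\lambda d^*$. Combine this with \eqref{eq:kraft}, \eqref{eq:M}--\eqref{eq:cover} and the concavity of the logarithm. Since $34+\log4.4<35.5$, we obtain
\begin{equation}\label{eq:lag}
\inf_{\mathcal P}\,(\bar l+\lambda\bar d)\le l^*+\lambda d^*\qquad\text{for all }\lambda\ge0 .
\end{equation}

It follows that $(l^*,d^*)$ lies in the closure of $\mathrm{conv}(\mathcal P)+\mathbb R_+^2$. Otherwise, separation would give $\lambda_0,\lambda_1\ge0$ with $\inf_{\mathcal P}(\lambda_0\bar l+\lambda_1\bar d)>\lambda_0l^*+\lambda_1d^*$. As $\bar l\ge0$, this strict inequality survives a small increase of $\lambda_0$. We could thus assume $\lambda_0>0$, contradicting \eqref{eq:lag}.

Now $l^*<R_w$ and $d^*<r_w+\eta$. So some finite mixture of choices, with rational probabilities, has mean length below $R_w$ and mean distance below $r_w+\eta$. The encoder uses the first such mixture in a fixed enumeration, which makes it measurable in $w$. It draws a choice privately and sends the index of the chosen codeword of codebook $m$. This proves part iii and the distortion bound, and \eqref{eq:emp} follows as before.

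\textbf{Part ii.} The argument of Section~\ref{pr:1} applies unchanged.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:3}}\label{pr:3}
\begin{IEEEproof}
Both parts use the following problem. The hypothesis space is a finite disjoint union $\mathcal W=\hat{\mathcal W}\cup\mathcal Z$, where $\mathcal Z$ is also the data space. The prior is uniform on $\hat{\mathcal W}$. The loss is $\ell(z,w)=\Lip\|z-w\|$ with $\Lip=1/\mathrm{diam}(\mathcal W)$, and $\mathcal A(S)=Z_1$. The rule therefore needs to be specified only on $\mathcal Z$. If $\mu$ is the point mass at $z$, then $W=z$ and $\Lh(S,W)=0$. An $\eta$-accurate scheme must then satisfy
\begin{equation}\label{eq:acc}
\E\|z-c_K\|\le(1+\eta)r .
\end{equation}
Here $c_k\in\mathcal W$ denotes the output on message $k$, and we write $L_k$ for the length of that message in bits. For finite $b$, prepending $\U$ to each message merges the $2^b$ codes into one prefix code, with lengths increased by $b$.

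\textbf{Part i.} As in the lower bounds for exact simulation \cite{bg,lieg}, we spread the log-density of the rule over many scales. We also add a perturbation that moves $z$ away from the best messages of any given code.

\textit{The instance.} Let $s=\lceil1/\eta\rceil$, and let $g\ge C_0/\log2$ be a positive integer. A \emph{label} is a sequence $a=(a_0,\dots,a_s)\in[2^g]\times\{0,1\}^s$, with \emph{root} $a_0$. If two labels have different roots, put $m(a,a')=-g$. Otherwise, let $m(a,a')$ be the length of the common prefix of $(a_1,\dots,a_s)$ and $(a'_1,\dots,a'_s)$. For uniform $a$ and fixed $a'$,
\begin{equation}\label{eq:tail}
\Pb\big(m(a,a')\ge y\big)\le2^{-g-y}\qquad\text{for all real }y .
\end{equation}
All vectors $\mathbf e_\bullet,\mathbf f_\bullet,\mathbf h_\bullet$ below are orthonormal. Define
\begin{align*}
\psi(a)&=\tfrac{3s+g}{\sqrt2}\,\mathbf e_{a_0}+\sum_{i=1}^s\sqrt{2s-i+\tfrac12}\;\mathbf e_{a_0\dots a_i},\\
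x(a,i)&=\psi(a)+\tfrac s{\sqrt8}\,\mathbf f_i,\\
z(a,p,t)&=\psi(a)-\sqrt{50}\sum_ip_i\mathbf f_i+\sqrt{\tfrac78s^2-50\|p\|^2}\;\mathbf h_{a,p,t}.
\end{align*}
In the last two lines, $i\in[s^2]$, the vector $p\in\mathbb Z_{\ge0}^{s^2}$ satisfies $\|p\|\le s/20$, and $t\in[N]$ with $N=(g+4s)2^{g+4s+1}$. The points $x(a,i)$ form $\hat{\mathcal W}$, and the points $z(a,p,t)$ form $\mathcal Z$.

Let $z=z(a,p,t)$ and $m=m(a,a')$. If $a$ and $a'$ have the same root, then $\|\psi(a)-\psi(a')\|^2=(2s-m)^2-s^2$. Hence
\begin{equation}\label{eq:dist}
\|z-x(a',i)\|^2=(2s-m)^2+5sp_i\ge(2s-m+p_i)^2 .
\end{equation}
Each $\mathbf h$-coefficient has square at least $3s^2/4$. So every $z'\in\mathcal Z\setminus\{z\}$ with label $a'$ satisfies
\[
\|z-z'\|^2\ge(2s-m)^2+s^2/2\ge(2s-m+s/20)^2 .
\]
Points with different roots are at distance at least $3s+g=2s-m+s$.

Given $W=z$, the rule outputs $x(a',i)$ as follows. The label $a'$ has root $a_0$ and probability proportional to $2^{m(a,a')}$. The index $i$ is uniform on $\{i:p_i=0\}$, a set of size at least $s^2/2$. Over the labels with root $a_0$, the uniform average of $2^m$ is $1+s/2$. The density of the rule with respect to $Q$ is therefore at most $2^{g+m+2}/s$. Let $\bar m$ be the mean of $m$ under the rule; it does not depend on $z$. By \eqref{eq:dist}, $r_z=2s-\bar m\eqqcolon r$. Since the rule fixes the root, its divergence in bits, $D'_z=D_z/\log2$, satisfies
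\begin{equation}\label{eq:Dz}
g\le D'_z\le g+2s-r+2-\log_2s .
\end{equation}

\textit{Bounds for a fixed code.} Fix a prefix code and a decoder. Let $a^k$ be the label of $c_k$, and put $t_k(a)=L_k-g-m(a,a^k)$. Whenever $c_k\ne z$, the distance bounds above give
\begin{equation}\label{eq:push}
L_k+\|z-c_k\|\ge g+2s+t_k(a)+\begin{cases}p_i,&c_k=x(a^k,i),\\ s/20,&c_k\in\mathcal Z.\end{cases}
\end{equation}
For uniform $a$, \eqref{eq:tail} and Kraft's inequality give
\begin{equation}\label{eq:count}
\E\big[\#\{k:t_k(a)\le y\}\big]\le\sum_k2^{y-L_k}\le2^y .
\end{equation}
Call $z$ \emph{cheap} if it is the output of a message shorter than $g+4s$ bits. Fewer than $2^{g+4s}$ points are cheap.

\textit{Any common randomness.} Take $p=0$ and $(a,t)$ uniform. By \eqref{eq:count}, $\E[\sup_k(-t_k(a))_+]\le\int_0^\infty2^{-y}dy<3/2$. The point $z$ is cheap with probability at most $1/(2(g+4s))$. So \eqref{eq:push} gives
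\[
\E\big[\min_k(L_k+\|z-c_k\|)\big]\ge g+2s-2 .
\]
This holds for each value of $\U$. Averaging over $\U$, we find a $z$ for which every encoder has
\begin{equation}\label{eq:lb1}
\E\big[L_K+\|z-c_K\|\big]\ge g+2s-2 .
\end{equation}

\textit{Finitely many shared bits.} Apply \eqref{eq:push} and \eqref{eq:count} to the merged code. Let $h=\lfloor\log_2(s^2/2000)\rfloor\ge2\log_2s-12$, and let $q_k=(h-t_k(a))_+$, an integer. By \eqref{eq:count},
\[
\E\sum_kq_k^2\le\int_0^\infty2y\,2^{h-y}\,dy\le5\cdot2^h\le s^2/400 .
\]
Fix a label $a$ with $\sum_kq_k^2\le s^2/400$. Let $p_i$ be the largest $q_k$ among the messages with $c_k=x(a^k,i)$, and $0$ if there is none. Then $\|p\|\le s/20$, and every $q_k$ is at most $s/20$. Choose $t$ so that $z=z(a,p,t)$ is not cheap.

Every message of the merged code now has length plus distance at least $g+2s+h$. For $c_k\ne z$ this is \eqref{eq:push}, and for $c_k=z$ it holds because $h\le2s$. In the original scheme, therefore,
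\begin{equation}\label{eq:lb2}
\E\big[L_K+\|z-c_K\|\big]\ge g+2s+h-b .
\end{equation}

\textit{Conclusion.} Let $\mu$ be the point mass at the $z$ that gives the better of \eqref{eq:lb1} and \eqref{eq:lb2}, using \eqref{eq:lb1} if $b=\infty$. Then $C=D_z\ge C_0$. Since $\eta r\le2\eta s\le4$, inequalities \eqref{eq:acc} and \eqref{eq:Dz} give
\begin{align*}
\E[L_K]&\ge D'_z+\log_2s-6+\max\{-2,\ 2\log_2s-12-b\}\\
&\ge D'_z+\log_2\big(\eta^{-1}+2^{-b}\eta^{-3}\big)-19 .
\end{align*}
Finally, $19\log2<14$.

\textbf{Part ii.} For a positive integer $N$, let $\hat{\mathcal W}=\{x_1,\dots,x_{2N}\}$. Let $\mathcal Z$ consist of points $z(A,t)$, where $A\subset[2N]$, $|A|=N$ and $t\in[N+1]$. Put $z(A,t)$ at distance $1$ from $x_i$ when $i\in A$, and put all other pairs of distinct points at distance $2$. This is a metric. Mapping each point to its vector of distances to all points embeds it isometrically in $\ell_\infty$. The rule is uniform on $\{x_i:i\in A\}$, so $C=\log2$ and $r=1$.

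The merged code has at most $N$ messages of at most $\log_2N$ bits. We can choose $(A,t)$ so that all their outputs are at distance $2$ from $z(A,t)$. By \eqref{eq:acc} with $\eta=1/2$, these messages are used with probability at most $3/4$. Hence $\E[L_K]\ge\frac14\log_2N-b$, which is unbounded in $N$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:4}}\label{pr:4}
\begin{IEEEproof}
Both minima are attained, because only finitely many messages have length below any given bound. For a given rule, let $K'$ be the random index of Theorem~\ref{th:2}. It satisfies $\E[l_{K'}]\le R_W$ and $\E\|W-c_{K'}\|\le r_W+\eta r$.

\textbf{Part i.} The minimum over $k$ is at most the average over $K'$.

\textbf{Part ii.} By \eqref{eq:occam} and Lipschitz continuity, with probability at least $1-\delta$, all $k$ and $W$ satisfy
\[
\mathcal L(c_k)\le\Lh(S,W)+\Lip\|W-c_k\|+\sqrt{\frac{l_k+\log(1/\delta)}{2n}} .
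\]
The index $K$ minimizes the right side. Bound this minimum by the average over $K'$, and use the concavity of the square root.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app}
We perturb the parameter by Gaussian noise and change measure, as in the PAC-Bayes margin bounds of \cite{lst}. We apply this to a signed count of Poisson points. The negative part of the count cancels the contribution of points that arrive too late.

\textit{Gaussian perturbation.} The vector $\bar v(x)=\frac1{\sqrt2}\big(v(x),\sqrt{1-|v(x)|^2},1\big)$ has unit norm in $\mathbb H\oplus\mathbb R^2$. Fix an orthonormal basis $(\mathbf e_i)$ of this space. For a vector $\vartheta$, let $\mathsf P_\vartheta$ be the law of independent variables $g_i\sim\mathcal N(\langle\vartheta,\mathbf e_i\rangle,1)$. Put $G(x)=\sum_ig_i\langle\bar v(x),\mathbf e_i\rangle$, with value $0$ where the series diverges. Then $D_{KL}(\mathsf P_\vartheta\|\mathsf P_0)=|\vartheta|^2/2$. For each $x$, we have $G(x)\sim\mathcal N(\langle\vartheta,\bar v(x)\rangle,1)$ under $\mathsf P_\vartheta$.

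\textit{The signed count.} Let $\phi(y)=\mathbf 1\{y\ge0\}-e^{-2}\,\mathbf 1\{-1\le y<0\}$, and
\[
\zeta\coloneqq\int_{\mathbb R}\big(1-e^{-\phi(y)}\big)e^{-y}\,dy=1-e^{-1}-\big(e^{e^{-2}}-1\big)(e-1)>0.38 .
\]
Let $\bar\phi(y)=\E[\phi(y+\xi)]$, where $\xi$ is standard normal with density $\varphi$. For $y>0$, we have $\Pb(\xi\ge y)\le\varphi(y)/y$ and
\[
\Pb(y-1\le\xi<y)=\varphi(y)\int_0^1e^{yz-z^2/2}\,dz\ge e^{-1/2}(e^y-1)\,\varphi(y)/y .
\]
Since $e^{-5/2}(e^3-1)>1$, it follows that
\begin{equation}\label{eq:neg}
\bar\phi(y)<0\qquad\text{for }y\le-3 .
\end{equation}

\textit{Change of measure.} Write $\Pi=\{(X_k,T_k)\}$ with $T_1<T_2<\cdots$, and define
\[
F\coloneqq\zeta\int e^{G}\,d\nu-\sum_k\phi\big(G(X_k)-\log T_k\big).
\]
For $\mathsf P_0$-almost every $(g_i)$, the integral is finite, so the sum almost surely has finitely many nonzero terms. The exponential formula for Poisson processes, with the substitution $y=G(x)-\log t$, gives $\E_\Pi[e^F]=1$. By Fubini's theorem and Markov's inequality, $\E_{\mathsf P_0}[e^F]\le e^u$ with probability at least $1-e^{-u}$ over $\Pi$. Also $\sum_kT_k^{-2}<\infty$ almost surely. Fix a realization with both properties.

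Markov's inequality gives $\mathsf P_\vartheta(G(X_k)\ge\log T_k-1)\le e^{2|\vartheta|+4}\,T_k^{-2}$. So $F$ is $\mathsf P_\vartheta$-integrable and may be integrated term by term. The Donsker-Varadhan inequality gives $\E_{\mathsf P_\vartheta}[F]\le u+|\vartheta|^2/2$ for every $\vartheta$. That is,
\begin{equation}\label{eq:dv}
\sum_k\bar\phi\big(\langle\vartheta,\bar v(X_k)\rangle-\log T_k\big)\ge\zeta\sqrt e\int e^{\langle\vartheta,\bar v\rangle}\,d\nu-u-\frac{|\vartheta|^2}2 .
\end{equation}

\textit{Choice of the parameter.} Given $\theta$, let $A=100(|\theta|^2+u)\ge100$ and $\chi=\log\int e^{\langle\theta,v\rangle}d\nu$, so that $|\chi|\le|\theta|$. Take $\vartheta=\sqrt2\,(\theta,0,\log A-\chi)$. Then
\[
e^{\langle\vartheta,\bar v\rangle}=A\rho_\theta,\qquad|\vartheta|^2/2\le3|\theta|^2+2\log^2A .
\]
Since $\zeta\sqrt e>1/2$, the right side of \eqref{eq:dv} is at least $0.47A-2\log^2A$, which is positive for $A\ge100$. Hence some term on the left is positive. By \eqref{eq:neg}, the corresponding point satisfies $\log(A\rho_\theta(X_k)/T_k)>-3$. Thus $T_k<e^3A\,\rho_\theta(X_k)$, which proves the lemma.

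\end{document}
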